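# Near-Optimal Dose and View Requirements for Maximum a Posteriori Transmission Tomography of Piecewise Constant Objects

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to logarithmic factors, how accurately a maximum a posteriori image recovers a planar object from $N$ photons spread over $M$ equally spaced parallel views. The object is assumed to be piecewise constant, with separated $C^2$ edges that may have ordinary inflections but no flat pieces. For the Poisson transmission likelihood and a convex log cosh Gibbs prior, the worst-case integrated absolute error is of order $N^{-2/5}+M^{-2}$. This requires detector strips about as wide as the error, much finer pixels, and a neighborhood that widens as the error falls. No estimator can improve either exponent. After clipping, the same bound holds for integrated squared error, whereas every linear reconstruction has worst-case squared error at least of order $1/M$, even without noise. The proof rests on a deterministic stability inequality for total variation that needs neither random views nor a source condition.

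Key words: smoothing prior, total variation, sparse views, radiation dose, minimax risk

## I. INTRODUCTION

Lange and Fessler [15] showed how to compute the maximum a posteriori (MAP) image for Poisson transmission data and a convex Gibbs prior. Their motive was the prospect of better images at lower dose, and their simulations showed fewer streaks than filtered backprojection. A convergence theorem, however, does not say how close the limit is to the object. Nor does it say how many photons and views a given accuracy requires.

We answer these questions for piecewise constant objects with separated, curved $C^2$ edges. With a suitably scaled prior and sufficiently fine pixels and detectors, an error $h$ costs $h^{-5/2}$ photons and $h^{-1/2}$ equally spaced views, up to logarithms. One concave maximization meets both requirements at once, and no other use of such a scan lowers either exponent. Classical sampling theory asks for about $1/h$ views to resolve detail of size $h$ [17]. The MAP image locates edges to that accuracy from about the square root of this number.

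The closest statistical results assume that all angles are observed in Gaussian white noise. Candès and Donoho [5] found, in our notation, the squared error rates $N^{-1/4}$ for linear methods, $N^{-1/3}$ for wavelets, and essentially $N^{-2/5}$ for curvelets. Their objects are piecewise smooth, and the exponent $2/5$ is theirs. Del Álamo and Munk [8] proved a multiscale total variation estimator nearly minimax on the larger class of bounded functions of bounded variation. There the absolute and squared errors are of order $N^{-1/5}$ and $N^{-1/3}$. Goldenshluger and Spokoiny [11] estimate a convex edge directly. None of these estimators is the penalized likelihood image.

The success of total variation with few views is well documented by experiment [6, 19]. Guarantees are known for random measurements [6, 18], for wavelet sparsity with random views [1], and for axis-parallel edges with Fourier data [13]. Others assume a source condition [4, 7]. We know of no published result giving the optimal joint dependence on dose and on equally spaced views for curved edges.

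Our argument can be described in words. An image with little excess variation errs mainly by moving or blurring edges, so its error has a predictable sign on each side of an edge. The absolute error is then nearly an inner product with a known test function. We build that function from thin elliptical bumps, scaled like the curvelets of [5], and reproduce it by filtered backprojection from the available views. This creates aliasing streaks of the kind studied in [14]. Because the edges turn, the streaks point in different directions and their sum is uniformly small. Their effect is therefore a small fraction of the very error being estimated.

Section II specifies the objects and the scan, and Section III the prior. Section IV proves the stability inequality. Section V adds photon noise and proves the main theorem. Section VI gives lower bounds, and Section VII discusses the limits of the results.

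## II. THE MODEL

### A. Objects

Fix $0<c_0\le 1/10$. The class $\mathcal F$ consists of the attenuation maps $\mu:\mathbb R^2\to[0,1/c_0]$ that vanish for $|x|>1/3$ and are constant on each component of the complement of an edge set $\Gamma$. Here $\Gamma$ is a finite union of disjoint simple closed $C^2$ curves in $|x|\le1/3$, with arc length $s$ and signed curvature $\kappa$. We impose two conditions.

**(E1)** Every point at distance less than $c_0$ from $\Gamma$ has a unique nearest point on $\Gamma$.

**(E2)** $\Gamma$ is a union of at most $1/c_0$ arcs on each of which $\kappa$ does not change sign. For every $t>0$, the set $\{s:|\kappa(s)|\le t\}$ has length at most $t/c_0$.

Any finite family of disjoint $C^3$ curves whose curvatures have only simple zeros satisfies both conditions for small $c_0$. The curves may be nested and nonconvex.

Constants $c,C>0$ depend only on $c_0$ and may change from line to line. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if the reverse also holds. "Small" means below a threshold depending only on $c_0$.

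Let $y(s)$ parametrize $\Gamma$, with unit tangent $\tau(s)$ and with unit normal $\nu(s)$ pointing toward the larger value of $\mu$. Put $r_0=c_0/2$. Condition (E1) has the following standard consequences [9]. The curvature satisfies $|\kappa|\le1/c_0$. The formula $x=y(s)+r\nu(s)$ defines $C^1$ coordinates on the tube $|r|\le r_0$, with Jacobian in $[1/2,3/2]$, $|\nabla r|=1$, and $|\nabla s|\le2$. Comparing areas shows that the part of $\Gamma$ in any disc of radius $\rho$ has length $\lesssim\rho$.

### B. The Scan

The views are $\theta_m=(\cos(\pi m/M),\sin(\pi m/M))$, $0\le m<M$. In each view, the range $-1\le x\cdot\theta_m<1$ is divided into strips of width $b$. This gives $n=2M/b$ projections

$$(Av)_i=\frac1b\int_{\text{strip }i}v(x)\,dx .$$

For a pixel image these are the inner products $\langle l_i,v\rangle$ of [15], with strip integral weights. We normalize $\langle q,q'\rangle=n^{-1}\sum_iq_iq_i'$ and $\|q\|^2=\langle q,q\rangle$. Then $\langle q,Av\rangle=\int v\,A^*q$, where

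$$A^*q(x)=\frac1{2M}\sum_{i:\,x\in\text{strip }i}q_i .$$

The counts $Y_i$ are independent and Poisson with means $\bar Y_i=d_ie^{-(A\mu)_i}$. The known source intensities satisfy $c_0\le nd_i/N\le1/c_0$, so $N$ measures the total dose and $\bar Y_i\asymp N/n$. Up to a constant, the loglikelihood of an image $f$ is

$$L(f)=\sum_i\{-d_ie^{-(Af)_i}-Y_i(Af)_i\}.$$

Until Section VI, $h$ is a small accuracy parameter, and

$$\varepsilon=h^{1/2},\qquad \Lambda=\ln(1/h),\qquad M\ge1/\varepsilon,\qquad b\le h .$$

Comparison with an integral shows that, for every unit vector $\tau$,

$$\frac1M\sum_m\frac1{\varepsilon+|\theta_m\cdot\tau|}\lesssim\Lambda. \tag{1}$$

### C. Excess Variation

Write $\mathrm{TV}$ for total variation. Define a Lipschitz vector field by $z=(1-|r|/r_0)\nu(s)$ in the tube and $z=0$ elsewhere. For a compactly supported Lipschitz function $f$, put

$$\Phi=|\nabla f|-z\cdot\nabla f,\qquad D(f)=\int\Phi .$$

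The quantity $D(f)$ is a Bregman distance, as in [4]. Directly from the definition,

$$\Phi\ge\min\{1,\operatorname{dist}(x,\Gamma)/r_0\}\,|\nabla f|,\qquad \Phi\ge\max\{-\partial_rf,0\}\ \text{ in the tube}. \tag{2}$$

Since $z=\nu$ on $\Gamma$, we have $\mathrm{TV}(\mu)=-\int\mu\operatorname{div}z$. Integration by parts gives

$$|\mathrm{TV}(f)-\mathrm{TV}(\mu)-D(f)|\le C_1\|f-\mu\|_1, \tag{3}$$

where $C_1$ bounds $|\operatorname{div}z|$ and depends only on $c_0$.

## III. THE SMOOTHING PRIOR

Divide $[-1/2,1/2]^2$ into square pixels of side $a\le h^4$. A pixel image $f$ takes the value $f_j$ on pixel $j\in\mathbb Z^2$ and vanishes outside the square.

Let $R=\lceil1/\varepsilon\rceil$, and take the offsets $\mathcal N=\{e\in\mathbb Z^2:\max(|e_1|,|e_2|)=R\}$. Give $e$ the weight $\omega_e=\vartheta_e/(8|e|)$, where $\vartheta_e$ is the angle between the two offsets adjacent to $e$. These are Cauchy–Crofton weights, as in [3], and $\omega_e\asymp R^{-2}$. For $R=1$ the same rule gives the eight neighbors of [15], with weights in the familiar ratio $1:1/\sqrt2$.

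We use Green's potential [12], scaled as $\psi(x)=\delta\ln\cosh(x/\delta)$ with $0<\delta\le ah$. The energy is

$$U(f)=N\lambda a\sum_{j\in\mathbb Z^2}\sum_{e\in\mathcal N}\omega_e\,\psi(f_{j+e}-f_j),\qquad\lambda=\Lambda^2h .$$

Because the exterior pixels are held at zero, $U$ is strictly convex and coercive. The log posterior $\Delta=L-U$ therefore has a unique maximum $\hat\mu$ over nonnegative pixel images. Neither $\Gamma$ nor $c_0$ enters its definition.

For an integrable function $f$, set $J_e(f)=a^{-1}\|f(\cdot+ae)-f\|_1$ and $J(f)=\sum_{e\in\mathcal N}\omega_eJ_e(f)$.

**Lemma 1** *Let $f$ be a pixel image and $\mu\in\mathcal F$. Then*

*a) $\lambda J(f)-C\lambda h\le U(f)/N\le\lambda J(f)$.*

*b) Some Lipschitz function $g$, supported in $|x|\le0.9$, satisfies $\mathrm{TV}(g)\le(1+Ch)J(f)$ and $\|f-g\|_1\lesssim h^2J(f)$.*

*c) The image $\mu^\circ$ of pixel averages of $\mu$ satisfies $J(\mu^\circ)\le \mathrm{TV}(\mu)+Ch$ and $\|\mu^\circ-\mu\|_1\lesssim h^4$.*

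PROOF: Part a) follows from $|x|-\delta\le\psi(x)\le|x|$, since at most $2a^{-2}$ differences are nonzero for each $e$.

For any vector $v$, the sum $\sum_e\omega_e|e\cdot v|$ is the trapezoidal rule for $\frac14\int_0^{2\pi}|v||\cos(\varphi-\arg v)|\,d\varphi=|v|$. The mesh is $O(1/R)$, and the derivative of the integrand has bounded variation. Hence

$$\sum_e\omega_e|e\cdot v|=(1+O(h))|v|. \tag{4}$$

For b), convolve $f$ successively with the uniform probability measures on the segments $[0,ae]$, $e\in\mathcal N$, and call the result $g$. Differentiating the factor belonging to $e$ shows that $e\cdot\nabla g$ is bounded and that $\|e\cdot\nabla g\|_1\le J_e(f)$. Now (4) bounds $\mathrm{TV}(g)$.

Each of $(1,0)$ and $(0,1)$ is a difference of two members of $\mathcal N$. Thus $\mathrm{TV}(f)=J_{(1,0)}(f)+J_{(0,1)}(f)\lesssim R^2J(f)$. The combined kernel has radius $O(aR^2)$, so $\|f-g\|_1\lesssim aR^4J(f)\lesssim h^2J(f)$.

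For c), pixel averaging contracts $L^1$ and commutes with lattice shifts. Hence $J_e(\mu^\circ)\le J_e(\mu)$, which is at most the variation of $\mu$ along $e$. Apply (4). Finally, $\|\mu^\circ-\mu\|_1\lesssim a\,\mathrm{TV}(\mu)$. ∎

## IV. STABILITY FROM FEW VIEWS

### A. The Streaks of One Ellipse

Fix a smooth radial function $0\le B\le1$ that is supported in the unit disc and equals 1 for $|x|\le1/2$. Let $E$ be an ellipse with center $x_E$, semiaxis $\rho$ along a unit vector $\tau$, and semiaxis $t\rho$ along $\nu\perp\tau$, where $0<t\le1$. Put

$$G=\rho\,\tau\tau^{T}+t\rho\,\nu\nu^{T},\qquad B_E(x)=B(G^{-1}(x-x_E)),\qquad\beta_E(x)=\frac{|\nu\cdot(x-x_E)|}{\rho+|x-x_E|}.$$

Thus $\beta_E(x)$ is small when the long axis points toward $x$.

**Lemma 2** *If $b\le t\rho$, there is a vector $q_E\in\mathbb R^n$ such that, for $|x|<1$,*

$$|A^*q_E(x)-B_E(x)|\lesssim\Big(\frac1M+\frac b\rho\Big)\frac{t}{t^2+\beta_E(x)^2}. \tag{5}$$

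*Within view $m$, the absolute values of its entries have*

$$\text{maximum}\ \lesssim\frac{t}{(t+|\theta_m\cdot\tau|)^2},\qquad\text{mean}\ \lesssim\frac{t\rho}{t+|\theta_m\cdot\tau|}. \tag{6}$$

PROOF: Let $\widehat B(\xi)=\int B(x)e^{-i\xi\cdot x}dx$. For $v\in\mathbb R^2\setminus\{0\}$ and real $\zeta$, define

$$H(v,\zeta)=\frac1{2\pi}\int_{\mathbb R}|k|\,\widehat B(kv)e^{ik\zeta}\,dk .$$

This function is smooth, even, and homogeneous of degree $-2$. The ramp filter has kernel $-1/(\pi\zeta^2)$ away from the origin, so

$$H(v,\zeta)=-\frac1\pi\int\frac{B(x)}{(\zeta-v\cdot x)^2}\,dx\qquad\text{for }|\zeta|>|v|.$$

Hence $H$ extends smoothly to $\mathbb R^3\setminus\{0\}$, with $|H(X)|\lesssim|X|^{-2}$ and $|\nabla H(X)|\lesssim|X|^{-3}$.

For the strip in view $m$ with central offset $\zeta$, let the entry of $q_E$ be $t\rho^2H(G\theta_m,\zeta-x_E\cdot\theta_m)$. The bounds (6) follow from $|G\theta|\asymp\rho(t+|\theta\cdot\tau|)$ and $b\le|G\theta|$.

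Now fix $x$, put $\xi=x-x_E$, and define the linear map $T\theta=(G\theta,\xi\cdot\theta)$. Fourier inversion in polar coordinates gives

$$B_E(x)=\frac{t\rho^2}{2\pi}\int_0^\pi H(T\theta)\,d\varphi,\qquad\theta=(\cos\varphi,\sin\varphi). \tag{7}$$

Let $\sigma_1\ge\sigma_2$ be the singular values of $T$. Clearly $\sigma_1\ge\rho$ and $\sigma_2\ge t\rho$. The matrix $T^TT=G^2+\xi\xi^T$ has trace at most $2(\rho+|\xi|)^2$ and determinant

$$t^2\rho^4+\rho^2(\xi\cdot\nu)^2+t^2\rho^2(\xi\cdot\tau)^2 .$$

Dividing the determinant by the trace gives $\sigma_2^2\gtrsim\rho^2(t^2+\beta_E(x)^2)$.

For a suitable $\varphi_0$ we have $|T\theta|\asymp\sigma_2+\sigma_1|\sin(\varphi-\varphi_0)|$. Therefore

$$\int_0^\pi\frac{d\varphi}{|T\theta|^3}\lesssim\frac1{\sigma_1\sigma_2^2},\qquad\frac1M\sum_m\frac1{|T\theta_m|^3}\lesssim\frac1{\sigma_1\sigma_2^2}+\frac1{M\sigma_2^3}.$$

The first inequality shows that $H(T\theta)$ has variation $\lesssim\sigma_2^{-2}$ in $\varphi$. Replacing (7) by its Riemann sum thus costs $O(t\rho^2/(M\sigma_2^2))$.

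Passing from this sum to $A^*q_E(x)$ moves the last argument of $H$ by at most $b/2\le\sigma_2/2$. By the second inequality, this costs $O((b/\rho+1/M)\,t\rho^2/\sigma_2^2)$. The lower bound on $\sigma_2$ now yields (5). ∎

### B. A Test Function That Follows the Edges

**Lemma 3** *Let $\mu\in\mathcal F$, and let $r_1>0$ be small. There are a function $p$, a set $Z$, and a vector $q\in\mathbb R^n$ with the following properties. The constants do not depend on $r_1$.*

*a) $p$ is supported in $|r|\le2r_1$, and there $rp\ge0$ and $|p|\lesssim1$.*

*b) $|p|\ge1$ on $\{|r|\le r_1\}\setminus Z$, and $Z\subset\{|r|\le r_1\}$ has area $\lesssim\Lambda^7h$.*

*c) $\|q\|\lesssim\Lambda^{5/2}$, and $|A^*q-p|\lesssim1/\Lambda$ for $|x|<1$.*

PROOF: *Construction.* Consider the depths $w=2^{-j}r_1$, $j\ge0$. For each $s$, let $\rho(s,w)$ be the largest integer power $\rho$ of 2 such that

$$4\rho\int_{s-4\rho}^{s+4\rho}|\kappa|\le\frac w{100}. \tag{8}$$

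The bound on $|\kappa|$ gives $\rho(s,w)\gtrsim w^{1/2}$. By (E2), an arc of length $8\rho$ has $|\kappa|>4c_0\rho$ on at least half its length, so $\rho(s,w)\lesssim w^{1/3}$. In particular $w\le\rho(s,w)\le r_0/20$ when $r_1$ is small.

Call a pair $(w,\rho)$ a class, and give it the aspect ratio $t=w/(8\rho)$. For nonempty classes, $t\lesssim w^{1/2}\lesssim\rho$. Retain the nonempty classes with

$$t\ge t_0=\Lambda^3\varepsilon .$$

These involve $O(\Lambda)$ depths, and there are $O(\Lambda^2)$ of them. They satisfy $b\le t\rho$ and $b/\rho\lesssim\varepsilon$.

In each retained class, choose a maximal set of sites $s_i$ in $\{s:\rho(s,w)=\rho\}$ separated by arc length at least $\rho/5$. At each site, place ellipses centered at $y(s_i)+r_*\nu(s_i)$ for

$$r_*=\pm w(\tfrac12+\tfrac k{50}),\qquad k=0,\dots,25 .$$

Their semiaxes are $\rho$ along $\tau(s_i)$ and $t\rho=w/8$ along $\nu(s_i)$. Define

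$$p=\sum_E\operatorname{sign}(r_*)B_E,\qquad q=\sum_E\operatorname{sign}(r_*)q_E .$$

*Part a).* By (8), the tangent turns by at most $w/(400\rho)$ on $|s-s_i|\le4\rho$. For such $s$ and $|r|\le2w$, it follows that

$$|y(s)+r\nu(s)-y(s_i)-(s-s_i)\tau(s_i)-r\nu(s_i)|\le w/50. \tag{9}$$

Each ellipse therefore lies in the region $|s-s_i|\le4\rho/3$, $w/3\le|r|\le2w$, on the side given by the sign of $r_*$.

It remains to bound the overlap. A point meets ellipses of only $O(1)$ depths, and only $O(1)$ ellipses of any one class. Suppose ellipses of classes $(w,\rho)$ and $(w,\rho')$ meet, with $\rho'\le\rho/4$. Their sites $s,s'$ satisfy $|s-s'|\le2\rho$, so $[s'-8\rho',s'+8\rho']\subset[s-4\rho,s+4\rho]$. Then $2\rho'$ satisfies (8) at $s'$, contradicting maximality. Thus $|p|\lesssim1$.

*Part b).* By (9), some $B_E$ equals 1 at each point with $|s-s_i|\le\rho/5$ and $w/2\le|r|\le w$. A point of this layer can therefore be missed only if $\rho(s,w)>\rho_w=w/(8t_0)$.

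In that case (8) holds with $\rho_w$, so the mean of $|\kappa|$ on $[s-4\rho_w,s+4\rho_w]$ is at most $t_0^2/(50w)$. At least half of this arc has $|\kappa|\le t_0^2/w$. Taking a maximal disjoint family of such arcs and using (E2), we find that the exceptional values of $s$ have length $\lesssim t_0^2/w$.

The missed part of the layer thus has area $\lesssim\min(w,t_0^2)$. Summing over $w$ gives $\Lambda t_0^2=\Lambda^7h$, up to a constant.

*Two counts.* Fix a retained class. Since (8) fails for $2\rho$, each site lies in an arc $I_i\subset[s_i-8\rho,s_i+8\rho]$ with

$$\int_{I_i}|\kappa|=t/100 .$$

These arcs have bounded overlap. We claim that, for all $\beta\ge t$, unit vectors $\theta$, and points $|x|<1$,

$$\#\{i:|\theta\cdot\tau(s_i)|\le\beta\}\lesssim\beta/t,\qquad\#\{E:\beta_E(x)\le\beta\}\lesssim\Lambda\beta/t. \tag{10}$$

For the first count, $|\theta\cdot\tau(s)|\le2\beta$ throughout each relevant $I_i$. The tangent angle is monotone, with bounded variation, on each arc in (E2). The integral of $|\kappa|$ over $\{|\theta\cdot\tau|\le2\beta\}$ is therefore $O(\beta)$, which proves the claim.

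For the second count, discard the $O(1)$ sites within $20\rho$ of $x$. If $\Gamma$ meets the disc of radius $\rho$ about $x$, also delete the projection of that disc onto $\Gamma$. This projection is a single arc within $3\rho$ of $x$. What remains of $\Gamma$ contains the arcs $I_i$ of the other sites. It consists of $O(1)$ arcs on which $\kappa$ has one sign and $|y-x|\ge\rho$.

On these arcs, let $\alpha(s)$ be the angle from $y(s)-x$ to $\tau(s)$. Then

$$\alpha'=\kappa-\frac{\sin\alpha}{|y-x|},\qquad\int\frac{ds}{|y-x|}\lesssim\Lambda. \tag{11}$$

Let $E$ be an ellipse at site $s_i$ with $\beta_E(x)\le\beta$. On $I_i$ we have

$$|\nu(s)-\nu(s_i)|\le t,\qquad|\nu(s_i)\cdot(y(s)-x_E)|\le16t\rho,\qquad|y(s)-x|\asymp\rho+|x-x_E| .$$

Hence $|\sin\alpha|\le C\beta$ on $I_i$. Let $\chi$ be the indicator of $\{\alpha:|\sin\alpha|\le C\beta\}$. On each arc where $\kappa$ has one sign, (11) gives

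$$\int\chi(\alpha)|\kappa|\,ds\le\Big|\int\chi(\alpha)\alpha'\,ds\Big|+C\beta\Lambda\lesssim\beta\Lambda .$$

The last step holds because $\alpha$ changes by $O(\Lambda)$ and $\chi$ has integral $O(\beta)$ over a period. Each counted ellipse contributes $t/100$ to the left side, with bounded overlap. This proves (10).

*Part c).* Combine (5) with the second count and sum over dyadic ranges of $\beta$. One class then contributes $O(\varepsilon\Lambda/t)$ to $|A^*q-p|$. For a fixed depth, the values of $t$ are dyadic and at least $t_0$. All classes together therefore contribute $O(\varepsilon\Lambda^2/t_0)=O(1/\Lambda)$.

By (6) and the first count, the part of $q$ belonging to one class has entries of size $O(1/t)$. The class contains $O(1/\rho)$ ellipses, so (6) and (1) bound its mean absolute entry by $O(t\Lambda)$. Its squared norm is thus $O(\Lambda)$. Summing the norms of the $O(\Lambda^2)$ classes finishes the proof. ∎

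### C. The Stability Inequality

**Theorem 1** *Let $h$ be small, $M\ge h^{-1/2}$, and $b\le h$. For every $\mu\in\mathcal F$ and every function $f$ of bounded variation with compact support in $|x|<1$,*

$$\|f-\mu\|_1\le \mathrm{TV}(f)-\mathrm{TV}(\mu)+C\big\{\Lambda^{5/2}\|A(f-\mu)\|+\Lambda^7h\big\}. \tag{12}$$

*If $f$ is Lipschitz, the term $D(f)/2$ may be added to the left side.*

PROOF: Mollification does not increase total variation, so it suffices to treat Lipschitz $f$. Put $u=f-\mu$ and $D=D(f)$. Let $r_1$ be a small constant to be chosen, and let $C'$ denote constants that may depend on it.

First consider the error away from the edges,

$$V=\int_{\operatorname{dist}(x,\Gamma)\ge r_1}|u| .$$

Cover this part of the unit disc by discs $E$ of radius $r_1^2$, centered in it and with bounded overlap. On each of them $\mu$ is constant, and (2) gives $r_1|\nabla f|\le\Phi$. Poincaré's inequality yields

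$$\int_E|u|\lesssim\Big|\int B_Eu\Big|+r_1\int_E\Phi .$$

Apply Lemma 2 with $t=1$ to the first term and sum over the discs. The result is

$$V\le Cr_1D+C'\{\|Au\|+\varepsilon\|u\|_1\}. \tag{13}$$

Near an edge, let $\mu_-\le\mu_+$ be the values of $\mu$ on its two sides, and put

$$\eta(s)=\int_{|r|\le3r_1}\Phi\,dr+\frac1{r_1}\int_{2r_1\le|r|\le3r_1}|u|\,dr .$$

By (2), $f$ decreases along the normal by at most the first integral. Comparing with the two outer bands gives

$$\mu_--\eta(s)\le f(s,r)\le\mu_++\eta(s)\qquad\text{for }|r|\le2r_1 .$$

In this region we therefore have both $|u|\le-\operatorname{sign}(r)\,u+2\eta$ and $|u|\le1/c_0+\eta$. Also, the area integral of $\eta$ over the region is $\lesssim r_1D+V$.

Take $p$, $Z$, and $q$ from Lemma 3. Parts a) and b) give

$$\int_{|r|\le r_1}|u|\le\int|p||u|+\int_Z|u|\le-\int pu+C\{r_1D+V+\Lambda^7h\}.$$

Part c) gives

$$\Big|\int pu\Big|\lesssim\Lambda^{5/2}\|Au\|+\|u\|_1/\Lambda .$$

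Add (13). For small $h$, the multiples of $\|u\|_1$ on the right can be absorbed on the left, leaving

$$\|u\|_1\le Cr_1D+C'\{\Lambda^{5/2}\|Au\|+\Lambda^7h\}.$$

Here $C$ does not depend on $r_1$. Choose $r_1$ so that $(C_1+1)Cr_1\le1/2$. Multiplying the last inequality by $C_1+1$ and using $D-C_1\|u\|_1\le \mathrm{TV}(f)-\mathrm{TV}(\mu)$ from (3) proves the theorem. ∎

In particular, take $h=M^{-2}$, with $M$ large and $b\le M^{-2}$. Every image of least total variation that is supported in the pixel square and fits the noiseless data then lies within $CM^{-2}\ln^7M$ of the object in $L^1$.

## V. ACCURACY OF THE MAP IMAGE

We now set

$$h=N^{-2/5}+M^{-2},\qquad h/2\le b\le h .$$

Then $1/N\le\varepsilon^5$ and $1/M\le\varepsilon$. For any image $f$,

$$\frac{L(\mu)-L(f)}N=K(f-\mu)-\int F\,(f-\mu), \tag{14}$$

where

$$K(v)=\frac1N\sum_i\bar Y_i\{e^{-(Av)_i}-1+(Av)_i\}\ge0,\qquad F=\frac1{Nb}\sum_i(\bar Y_i-Y_i)\,1_{\text{strip }i}.$$

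The next lemma shows that the backprojected noise $F$ is controlled by the same two quantities as appear in Theorem 1.

**Lemma 4** *With probability at least $1-h$, we have $|F|\lesssim1$ for $|x|\le2$, and every Lipschitz function $g$ supported in the unit disc satisfies*

$$\Big|\int F\,(g-\mu)\Big|\lesssim\Lambda h\,\{\|g-\mu\|_1+D(g)+h\}. \tag{15}$$

PROOF: A square of side $b$ meets at most three strips per view. The total count in these strips is Poisson with mean $O(Nb)$, and $Nb\gtrsim h^{-3/2}$. A Poisson tail bound and a union bound over $O(b^{-2})$ squares prove $|F|\lesssim1$, except with probability $h/2$.

Let $F_*$ be $F$ smoothed by a radial mollifier of radius $h^2$. On $|x|\le3/2$ it is bounded, with Lipschitz constant $O(h^{-2})$. We claim that, except with further probability $h/2$,

$$\Big|\int_SF_*\Big|\lesssim\Lambda\varepsilon^3 \tag{16}$$

for all line segments $S$ of length at most $2\varepsilon$ in that disc.

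Fix a segment of length at most $3\varepsilon$ and direction $\tau$. The integral of $F$ along it is $\sum_i c_i(\bar Y_i-Y_i)$, where

$$c_i=\frac{|S\cap\text{strip }i|}{Nb}\lesssim\varepsilon^4 .$$

The intersection lengths in view $m$ sum to at most $3\varepsilon$, and each is $\lesssim b/(\varepsilon+|\theta_m\cdot\tau|)$. Since $\bar Y_i\lesssim Nb/M$, inequality (1) gives

$$\sum_ic_i^2\bar Y_i\lesssim\varepsilon\Lambda/N\le\Lambda\varepsilon^6 .$$

Both bounds survive averaging over translates of $S$, so they also hold for $F_*$. Bernstein's inequality for Poisson sums gives (16) for this segment, with failure probability $2h^{20}$. Apply it to the $O(h^{-16})$ segments with endpoints on a grid of mesh $h^4$. The Lipschitz bound extends it to all segments.

Put $u=g-\mu$, and tile the plane by squares $Q$ of side $\varepsilon$. For each square, choose a unit vector $\tau_Q$ orthogonal to the value of $z$ at its center. Let $Q'$ be the concentric square of side $5\varepsilon$.

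Extend each chord $S$ of $Q$ in direction $\tau_Q$ to a segment $S'\subset Q'$ of length $2\varepsilon$. Integration by parts along $S$ and (16) give

$$\Big|\int_SF_*u\Big|\lesssim\Lambda\varepsilon^3\Big\{\frac1\varepsilon\int_{S'}|u|+\operatorname{Var}_{S'}u\Big\}.$$

Integrating over the chords, with $\nabla u$ read as a measure, yields

$$\Big|\int_QF_*u\Big|\lesssim\Lambda h\int_{Q'}\{|u|+\varepsilon|\tau_Q\cdot\nabla u|\}. \tag{17}$$

On $Q'$ we have $|z\cdot\tau_Q|\lesssim\varepsilon$, and therefore $|z\pm\varepsilon\tau_Q|\le1+Ch$. Thus every vector $v$ satisfies

$$\varepsilon|\tau_Q\cdot v|\le|v|-z\cdot v+Ch|v| .$$

Apply this to $\nabla g$ and to $\nabla\mu$. For the latter, the term $|v|-z\cdot v$ vanishes. Summing (17) over the squares that meet the unit disc gives

$$\Big|\int F_*u\Big|\lesssim\Lambda h\,\{\|u\|_1+D(g)+h(1+\mathrm{TV}(g))\}.$$

Replacing $F_*$ by $F$ changes the integral by $O(h^2\,\mathrm{TV}(u))$. Finally, (3) gives $\mathrm{TV}(g)\lesssim1+D(g)+\|u\|_1$, and (15) follows. ∎

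We can now prove the main result. It also covers approximate maximizers, so an iterative algorithm need not be run to its limit.

**Theorem 2** *Suppose that $h=N^{-2/5}+M^{-2}$ is small, that $h/2\le b\le h$, and that the pixels and prior are those of Section III. Let $\mu\in\mathcal F$. With probability at least $1-h$, every nonnegative pixel image $f$ with $\Delta(f)\ge\Delta(\hat\mu)-Nh^2$ satisfies*

$$\|f-\mu\|_1\le C\,h\ln^7(1/h).$$

*Consequently the clipped MAP image $\tilde\mu=\min(\hat\mu,1/c_0)$ satisfies*

$$\sup_{\mu\in\mathcal F}\mathbb E\{\|\tilde\mu-\mu\|_1+\|\tilde\mu-\mu\|_2^2\}\le C\,h\ln^7(1/h).$$

PROOF: Work on the event of Lemma 4. By Lemma 1c), $K(\mu^\circ-\mu)$ and $|\int F(\mu^\circ-\mu)|$ are both $O(h^2)$. Compare $f$ with $\mu^\circ$ using (14) and Lemma 1a). This gives

$$K(f-\mu)+\lambda J(f)\le\lambda\,\mathrm{TV}(\mu)+\int F\,(f-\mu)+C\lambda h .$$

Take $g$ from Lemma 1b), and put $u=g-\mu$ and $W=\|u\|_1+D(g)$. Lemma 4 turns the last inequality into

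$$K(f-\mu)+\lambda J(f)\le\lambda\,\mathrm{TV}(\mu)+C\Lambda hW+Ch^2J(f)+C\lambda h. \tag{18}$$

A crude bound comes first. We have $W\lesssim1+\mathrm{TV}(g)\lesssim1+J(f)$, while $K\ge0$ and $\Lambda h=\lambda/\Lambda$. Hence (18) implies $J(f)\lesssim1$ for small $h$.

Every line integral of $|g|$ is at most $\mathrm{TV}(g)$, and every entry of $A(f-g)$ is at most $\|f-g\|_1/b\lesssim h$ in size. The entries of $A(f-\mu)$ are therefore bounded. It follows that

$$K(f-\mu)\ge c\|Au\|^2-Ch^2 .$$

Since also $J(f)\ge \mathrm{TV}(g)-Ch$, inequality (18) becomes

$$c\|Au\|^2+\lambda\{\mathrm{TV}(g)-\mathrm{TV}(\mu)\}\le C\lambda W/\Lambda+C\lambda h .$$

Theorem 1 bounds the braces below by $W/2-C\{\Lambda^{5/2}\|Au\|+\Lambda^7h\}$. For small $h$ we obtain

$$c\|Au\|^2+\lambda W/4\le C\lambda\Lambda^{5/2}\|Au\|+C\lambda\Lambda^7h .$$

Completing the square gives $W\lesssim\lambda\Lambda^5+\Lambda^7h=2\Lambda^7h$. The first assertion follows because $\|f-g\|_1\lesssim h^2$.

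Clipping cannot increase the pointwise error, and it bounds that error by $1/c_0$. The exceptional event thus contributes $O(h)$ to the expected loss. ∎

## VI. LOWER BOUNDS

The devices in this section are classical. We use the reflection argument of geometric tomography [10], the hypercube of edge perturbations of [5], and functions invisible from finitely many views [16]. No relation between $M$, $N$, and $b$ is assumed.

**Theorem 3** *Consider the scan of Section II, with $M\ge1$ and $N\ge3$.*

*a) For every estimator $f$ and for $k=1,2$,*

$$\sup_{\mu\in\mathcal F}\mathbb E\|f-\mu\|_k^k\ge c\,\{(N\ln N)^{-2/5}+M^{-2}\}.$$

*b) For every linear map $\mathcal T:\mathbb R^n\to L^2(\mathbb R^2)$,*

$$\sup_{\mu\in\mathcal F}\|\mathcal TA\mu-\mu\|_2^2\ge c/M .$$

PROOF: Let $\mu_\pm$ be the indicators of the sets with polar boundaries $\frac14\pm cM^{-2}\sin M\varphi$. For small $c$, both boundaries are convex with curvature in $[2,6]$, so $\mu_\pm\in\mathcal F$. Reflection in the axis $\theta_m$ preserves $x\cdot\theta_m$ and exchanges the two sets. Hence $A\mu_+=A\mu_-$. The sets differ by an area of order $M^{-2}$, which proves the bound $cM^{-2}$.

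For the dose term, put $P=\lceil(N\ln N)^{1/5}\rceil$. We may assume $P\le M$, since otherwise the bound just proved dominates. Divide the circle of radius $1/4$ into $P$ arcs. On each arc, either add or omit a smooth outward bump of height $cP^{-2}$. All $2^P$ resulting indicators lie in $\mathcal F$.

Neighboring objects differ on a set $V$ of area $\asymp P^{-3}$. This set lies in a rectangle with sides $O(1/P)$ and $O(1/P^2)$, whose long side has some direction $\tau$. Its chords in view $m$ have length $\lesssim P^{-2}/(P^{-1}+|\theta_m\cdot\tau|)$. As in (1), the Kullback–Leibler divergence between the two count distributions is at most

$$CN\|A1_V\|^2\lesssim NP^{-5}\ln P\lesssim1 .$$

No test can then decide whether a given bump is present with average error probability below a fixed positive constant. Assouad's lemma [20] gives risk $\gtrsim P\cdot P^{-3}$ in either loss. This proves a).

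For b), let $\mu_{y,\rho}$ be the indicator of the disc with center $|y|\le1/10$ and radius $\rho\in[1/10,1/5]$. Extend $\mathcal T$ to complex data, and put $e_{y,\rho}=\mu_{y,\rho}-\mathcal TA\mu_{y,\rho}$.

Suppose $g_1,g_2,\dots$ are orthonormal on $|y|\le1/10$ and have zero line integrals in all $M$ views. Then $A(g_j*\mu_{0,\rho})=0$, so $\int g_j(y)e_{y,\rho}\,dy=g_j*\mu_{0,\rho}$. Bessel's inequality gives

$$\int\|e_{y,\rho}\|_2^2\,dy\ge\sum_j\|g_j*\mu_{0,\rho}\|_2^2. \tag{19}$$

In the rest of the proof, $J_d$ denotes a Bessel function. The Fourier transform of $\mu_{0,\rho}$ is $2\pi\rho J_1(\rho|\xi|)/|\xi|$. Its square, averaged over $\rho$, is $\gtrsim(1+|\xi|)^{-3}$. It therefore suffices to find $M^2$ functions $g_j$, each with half its energy at frequencies $O(M)$.

The Zernike polynomials $Z_d^k$, with $|k|\le d$ and $d-k$ even, are orthogonal on the unit disc. Their Fourier transforms are $2\pi(-i)^de^{ik\varphi}J_{d+1}(|\xi|)/|\xi|$, where $\varphi=\arg\xi$ [2]. Take

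$$Z_d^k-Z_d^{k-2M},\qquad 2M\le d<4M,\quad0\le k<2M,\quad d-k\text{ even}.$$

These $2M^2$ functions are orthogonal. Their transforms vanish on the lines spanned by the $\theta_m$, so their projections vanish.

For $d\ge1$ we have $\int_0^\infty J_d(x)^2\,dx/x=1/(2d)$, and $J_d(x)^2\lesssim1/x$ for $x\ge2d$ [21]. Half the energy of each function thus lies below frequency $CM$. After rescaling and normalizing, the average over $\rho$ of the right side of (19) is $\gtrsim M^2\cdot M^{-3}$. ∎

## VII. DISCUSSION

Theorems 2 and 3 identify the minimax risk on $\mathcal F$, for this scan, as $N^{-2/5}+M^{-2}$ up to logarithms. At a given dose, about $N^{1/5}$ equally spaced views are necessary and sufficient for the best error exponent. At that point the projections are far fewer than the pixels, and the loglikelihood is far from strictly concave. Accuracy comes from the interaction of the prior with the curvature of the edges. For squared error $h$, linear reconstruction needs at least of order $1/h$ views, so the advantage of the MAP image is a power of the accuracy.

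Some curvature assumption is essential in Theorem 1. Suppose an edge contains a straight piece of fixed length, lying midway between two ray directions. Displace this piece by $\pm M^{-3/2}$ times a fixed smooth bump, and let $f$ be the average of the two resulting objects. Then $\|f-\mu\|_1\asymp M^{-3/2}$, while the total variation increases by $O(M^{-3})$.

On a ray meeting the piece at angle $\alpha$, the first-order changes cancel and leave $O(M^{-3}/\sin^2\alpha)$. Such rays occupy offsets of width $O(|\sin\alpha|)$, and $|\sin\alpha|\ge1/M$. Summing over views gives $\|A(f-\mu)\|=O(M^{-2})$, so (12) fails with $h=M^{-2}$. This example does not determine the risk of the MAP image for straight edges.

Other restrictions should be kept in mind. The analysis excludes corners, crossing edges, variation within tissues, and background counts. As in [15], the strip average is placed inside the exponential. The pixel size $h^4$ and the seventh power of the logarithm were chosen for a short proof, and the constants are not suitable for setting a clinical protocol. Theorem 2 concerns a widening neighborhood and makes no claim for the fixed eight-neighbor prior.

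Finally, the lower bound $M^{-2}$ uses the symmetry of equally spaced views. It leaves open whether the MAP image can keep its dose exponent with fewer, irregularly placed views.
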